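# Sampling and learning capabilities of bounded orthonormal dictionaries: the role of the uncertainty principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The orthogonal super greedy algorithm (OSGA), like most sparse learning schemes, needs the sampled dictionary to be almost orthonormal on sparse expansions. For a bounded orthonormal dictionary with $N$ atoms and sparsity $k$, this can take order $k\log k\log N$ random samples, whereas $k\log N$ suffice for Gaussian designs. We prove that, for every such dictionary, the extra logarithm can come only from functions that are nearly extremal for the Donoho–Stark uncertainty principle. The following consequences hold up to powers of $\log\log N$. If the dictionary improves on that principle by a factor $\kappa$, the restricted isometry property holds with $k\log N\log k/\log\kappa$ samples, and this is sharp. A polylogarithmic improvement already gives uniform sparse recovery from $k\log N$ samples. For the characters of an arbitrary finite abelian group, where extremal functions do exist, we determine the sample size at every sparsity in terms of a count of subgroups.

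## 1. Introduction

Greedy learning builds an estimator by selecting atoms from a dictionary and fitting them to the data [1]. The orthogonal super greedy algorithm of Liu and Temlyakov [14] saves computation by selecting many atoms at a time. Fang, Lin and Xu [11] analyzed it as a learning scheme under an incoherence assumption. They observed that it works for randomly sampled trigonometric polynomials well outside that assumption, and asked which property of a dictionary is really responsible.

A natural substitute for incoherence is the restricted isometry property (RIP) of the sampled dictionary. The question then becomes which property of a dictionary decides how many samples the RIP needs. For bounded orthonormal dictionaries, sufficient sample sizes were found by Candès and Tao [9] and improved in [17, 4, 13, 7] to order $k\log^2k\log N$. Burstein, Iosevich and Krause [8] recently reached $k\log(2k)\log(2eN/k)$ for subsampled Fourier-type matrices. By a theorem of Błasiok et al. [2], this order is necessary for the Walsh system over a wide range of $k$. Thus a bound that treats all dictionaries alike cannot reach the Gaussian order $k\log N$.

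The obstruction in [2] consists of $k$-sparse functions supported on sets of measure $1/k$. These are the extremals of the uncertainty principle of Donoho and Stark [10]. In this paper we show that such concentration is the only possible cause of the second logarithm. The result needs no algebraic structure, no independence between atoms and no moment assumption. It yields a sharp trade-off between the uncertainty principle of a dictionary and its sample size. Together with additive combinatorics, the method also determines the sample size for all finite abelian groups. All upper bounds carry a power of $\log\log N$, which we do not remove.

The main new tool is a refinement of Maurey's empirical method [15]. We sample both the coefficients of a function and the points of a dual certificate. The sets where these two approximations fail obey a strong uncertainty principle of their own, and this lets us discard the errors without paying to describe them.

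Section 2 fixes notation. Section 3 states the results, Section 4 contains the proofs, and Section 5 discusses what remains open.

## 2. Greedy-type algorithms and random sampling

Let $(X,\rho)$ be a probability space. Let $\mathcal D_N=\{g_1,\dots,g_N\}$ be orthonormal in $L^2(\rho)$, with $|g_\xi|\le B$ and $N\ge16$. Put
$$\Lambda=\log N,\qquad \ell=\log\log N .$$
For $x\in\mathbb C^N$ write $f_x=\sum x_\xi g_\xi$, and define
$$\mathcal F(M,\beta)=\{f_x:\|x\|_1\le M,\ \|x\|_2^2\le\beta\},\qquad \mathcal F_k=\mathcal F(\sqrt k,1),\quad 1\le k\le N.$$
The class $\mathcal F_k$ contains the $k$-sparse functions of norm one and lies in twice their convex hull.

The points $t_1,\dots,t_n$ are drawn independently from $\rho$. Their empirical measure is $\rho_n$, with norm $\|\cdot\|_n$ and inner product $\langle\cdot,\cdot\rangle_n$. We say that $\mathrm{RIP}(k,\delta)$ holds if
$$\big|\|f\|_n^2-\|f\|_\rho^2\big|\le\delta\|f\|_\rho^2\quad\text{for all $k$-sparse } f.$$

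Given data $y$, OSGA with step-size $s$ starts from $f_0^s=0$. At step $m$ it adds the $s$ new atoms with the largest values of $|\langle y-f^s_{m-1},g\rangle_n|$. Then $f_m^s$ is the least squares fit of $y$ by all selected atoms.

For a $k$-sparse $f$, the Cauchy–Schwarz inequality gives the Donoho–Stark bound $\int_E|f|^2d\rho\le B^2k\rho(E)\|f\|_\rho^2$. It says nothing once $\rho(E)\ge1/k$. We say that $\mathcal D_N$ has **uncertainty gap $\kappa$ at sparsity $k$** if
$$\int_E|f|^2d\rho\le\kappa^{-1}\|f\|_\rho^2\quad\text{whenever $f$ is $k$-sparse and }\rho(E)\le\kappa/k. \tag{2.1}$$
Taking $E=X$ shows that a gap $\kappa\ge2$ satisfies $\kappa<k$.

## 3. Sampling and learning by OSGA

In this section $C_0$ is an absolute constant, and $C$ depends only on $B$ and $\delta\in(0,1)$.

### 3.1. Arbitrary dictionaries

Functions in $\mathcal F_k$ are bounded by $B\sqrt k$. The first theorem shows that only values close to this bound are expensive to sample.

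**Theorem 3.1.** *Let $\mathcal D_N$ be any bounded orthonormal dictionary. Let $\kappa\ge\Lambda^{100}$ and $T=\sqrt{k/\kappa}$, and put*
$$\Delta_T(f)=\int\min(|f|,T)^2\,d\rho_n-\int\min(|f|,T)^2\,d\rho .$$
*Each of the following holds with probability at least $1-1/N$.*

*(i) If $n\ge Ck\Lambda\ell^{C_0}$, then $\Delta_T(f)\ge-\delta$ for all $f\in\mathcal F_k$.*

*(ii) If $n\ge Ck\Lambda\ell^{C_0}(1+\log k/\log\kappa)$, then $|\Delta_T(f)|\le\delta$ for all $f\in\mathcal F_k$.*

### 3.2. Dictionaries with an uncertainty gap

**Theorem 3.2.** *Suppose that $\mathcal D_N$ has uncertainty gap $\kappa\ge2$ at sparsity $k$. If*
$$n\ge C\,k\log N\,\frac{\log k}{\log\kappa}\,(\log\log N)^{C_0},$$
*then $\mathrm{RIP}(k,\delta)$ holds with probability at least $1-1/N$.*

For $p>2$, every $k$-sparse function satisfies $\|f\|_p\le Bk^{1/2-1/p}\|f\|_2$. By Hölder's inequality, the bound $\|f\|_p\le k^{1/2-1/p-\varepsilon}\|f\|_2$ gives the gap $k^\varepsilon$. So *any power saving over the trivial moment bound gives the RIP with $k(\log N)^{1+o(1)}$ samples.*

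The dependence on $\kappa$ cannot be improved.

**Theorem 3.3.** *Let $N$ and $k$ be powers of two with $\Lambda^{20}\le k\le N^{1/4}$, and let $\Lambda\le\kappa\le k^{1/12}$. There is a $\pm1$-valued orthonormal dictionary with uncertainty gap $\kappa$ at sparsity $k$ such that $\mathrm{RIP}(k,1/2)$ fails with probability $1-o(1)$, as $N\to\infty$, whenever $n\le ck\log N\log k/\log\kappa$. Here $c>0$ is absolute.*

For $\ell^1$ recovery, a much weaker uncertainty principle is enough.

**Corollary 3.4.** *Suppose that no $k$-sparse function has more than half of its energy on a set of measure at most $\Lambda^{100}/k$. If $n\ge C(B)k\Lambda\ell^{C_0}$, then with probability at least $1-1/N$,*
$$\|x\|_2\le2\|f_x\|_n+10k^{-1/2}\|x\|_1\qquad\text{for all }x\in\mathbb C^N. \tag{3.1}$$
*In particular, $\ell^1$ minimization stably and robustly recovers all expansions with at most $k/1600$ terms.*

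### 3.3. Character dictionaries

Let $G$ be a finite abelian group of order $N$, identified with its dual. Let $\rho$ be uniform and let $\mathcal D_N$ consist of all characters $\chi_\xi$. Call a subgroup $V$ **$k$-critical** if $|V|\le k\le|V+\langle a\rangle|$ for some $a\in G$. Let $b_k(G)$ be the number of such subgroups.

**Theorem 3.5.** *Let $2\le k\le N$ and $n^*=k\,(\log N+\log b_k(G))$. If $n\ge Cn^*\ell^{C_0}$, then $\mathrm{RIP}(k,\delta)$ holds with probability at least $1-1/N$. If $n\le n^*\ell^{-C_0}$, then $\mathrm{RIP}(k,1/2)$ fails with probability $1-o(1)$ as $N\to\infty$.*

For $G=\mathbb Z_p^d$ with $p$ prime,
$$n^*\asymp k\log N+\frac{k\log k\,\log(N/k)}{\log p}.$$
The second term is the lower bound indicated in [2]. For groups of bounded rank $n^*\asymp k\log N$, the order conjectured for the discrete Fourier transform (see [17, 2]).

### 3.4. OSGA learning

**Corollary 3.6.** *Assume the sample size condition of Theorem 3.2, or the sufficient condition of Theorem 3.5, with $\delta=1/2$. With probability at least $1-1/N$, the following holds for all data $y$, all $k_0$-sparse $h$, and all $s\le k_0$ and $m$ with $ms+k_0\le k$:*
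$$\|f_m^s-h\|_\rho\le3\|y-h\|_n+2e^{-ms/(6k_0)}\|y\|_n .$$

With $s=k_0$, the second term falls below $2\varepsilon\|y\|_n$ after $6\log(1/\varepsilon)$ projections.

## 4. Proofs

### 4.1. Conventions

We first reduce the upper bounds to a finite space. Hoeffding's inequality and a net of the unit ball of $\mathbb C^N$ give the following. If $N$ is large and $n\ge N^6$, then with probability at least $1-N^{-2}$, the $\rho_n$- and $\rho$-integrals of $|f_x|^2$, $\min(|f_x|,T)^2$ and $(|f_x|-T)_+^2$ differ by at most $1/N$ for all $\|x\|_2\le1$. The same argument handles bounded $N$ when $C$ is large.

So assume that $N$ is large and $n<N^6$. Draw $N^{14}$ independent points, and then draw the sample uniformly from them. This reproduces the original sample unless an index is repeated, which has probability at most $N^{-2}$. After dividing the atoms by $2B$ and rescaling $T$ and $\delta$, we have atoms $\varphi_\xi$ such that
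$$|X|\le N^{14},\qquad\rho\text{ is uniform},\qquad|\varphi_\xi|\le1,\qquad\|f_x\|_2\le\|x\|_2. \tag{4.1}$$
Here and through Section 4.6, $f_x=\sum x_\xi\varphi_\xi$. Characters satisfy (4.1) without any reduction. We write $\widehat\nu(\xi)=\langle\nu,\varphi_\xi\rangle$, so that $\sum|\widehat\nu(\xi)|^2\le\|\nu\|_2^2$. The unit balls of $L^2(\rho)$ and $L^\infty$ are $\mathbb B_2$ and $\mathbb B_\infty$.

The notation $P\lesssim Q$ means $P\le C\ell^{O(1)}Q$, with an absolute exponent. An object attached to $f$ is *described by $L$ bits* if a fixed rule recovers it from a self-delimiting binary string of length at most $L$. The rule may depend on the dictionary and the parameters, but not on $f$.

A *signed atom* is a function $\omega\varphi_\xi$ with $\omega\in\{\pm1,\pm i\}$. Each $f_x$ is a combination of signed atoms with nonnegative weights, whose sum is at most $\sqrt2\|x\|_1$ and whose $\ell^2$ norm is $\|x\|_2$.

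### 4.2. Three lemmas

The first lemma is Maurey's [15].

**Lemma 4.1.** *Let $\|x\|_1\le M$, $a\ge1$ and $E\subset X$. There is a function $w$, described by $O(M^2a\Lambda)$ bits, with $|f_x-w|\le1$ on all but a fraction $e^{-a}$ of $E$. In particular, $O(M^2\Lambda^2)$ bits give $\|f_x-w\|_\infty\le1$.*

**Proof.** If $M\le1$, take $w=0$. Otherwise let $Z$ equal each signed atom with probability its weight divided by $2M$, and let $Z=0$ with the remaining probability. Then $\mathbb EZ=f_x/(2M)$. Average $O(M^2a)$ copies of $2MZ$ and apply Hoeffding's inequality. ∎

We call $Z$ the *Maurey variable* of $f_x$. It uses the index $\xi$ with probability at most $|x_\xi|/M$.

The next lemma is the mistake bound for multiplicative updates. This bound was used for covering numbers in [21], and entropic descent was applied to the RIP in [8].

**Lemma 4.2.** *Let $\|x\|_1\le M$ and $\|x\|_2^2\le\beta$. Let $S_1\subset S_2\subset\cdots$ be index sets of size at most $R$, and let $\lambda_i>0$. There are functions $w_i$ with $\|f_{x|S_i}-w_i\|_\infty\le\lambda_i$ such that, given $S_1,\dots,S_i$ and the earlier descriptions, $w_i$ is described by $O(1+m_i\Lambda)$ bits, where*
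$$\sum\lambda_i^2m_i=O\big(M^2\log(e+R\beta/M^2)\big).$$

**Proof.** Let $z_\alpha$ be the weights of $f_x$. Keep weights $y_\alpha$ on the signed atoms of the current $S_i$, and start each new atom at $M/(2R)$. Consider
$$\mathcal K=\sum_\alpha\big(z_\alpha\log(z_\alpha/y_\alpha)-z_\alpha+y_\alpha\big)\ge0 .$$
By Jensen's inequality, new atoms raise $\mathcal K$ by at most $2M+2M\log(1+R\beta/M^2)$ in total. Whenever $\sum y_\alpha>2M$, rescale the sum to $2M$. This does not raise $\mathcal K$.

Put $w=\sum y_\alpha\alpha$. If $|f_{x|S_i}-w|(t)>\lambda_i$, choose $\omega\in\{\pm1,\pm i\}$ with $\operatorname{Re}\omega(f_{x|S_i}-w)(t)\ge\lambda_i/\sqrt2$. Multiply each $y_\alpha$ by $\exp(\tau\operatorname{Re}\omega\alpha(t))$, where $\tau=\lambda_i/(8M)<1$. This lowers $\mathcal K$ by at least
$$\tau\lambda_i/\sqrt2-2M\tau^2\ge\lambda_i^2/(18M).$$
Repeat until no such $t$ remains, and record the $m_i$ pairs $(t,\omega)$. ∎

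Neither lemma uses the last inequality in (4.1). Both therefore apply to $\widehat\nu$, with the roles of points and indices exchanged.

The third lemma says that the error set of Maurey's method behaves like a sparse random set in operator inequalities. It plays the part of random paving [5], for sets whose elements are strongly dependent. We use the matrix Freedman inequality [20]: a Hermitian martingale of size $d$, with increments of norm at most $R$ and predictable quadratic variation of norm at most $\sigma^2$, satisfies
$$\mathbb P\big(\exists i:\ \lambda_{\max}(Y_i-Y_0)\ge1\big)\le d\exp\big(-1/(2\sigma^2+2R/3)\big).$$

**Lemma 4.3.** *Let $Z$ be a random function on a finite set, with $|Z|\le1$. Let $M\ge\Lambda^2$ and $1\le r\le6\Lambda$. Let $W_u$ be positive semidefinite matrices of size at most $N^{14}$, indexed by that set. Put $W(c)=\sum c(u)W_u$. Suppose that $W(1)\preceq I$ and that*
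$$\big\|\mathbb E[W(cZ)W(cZ)^*+W(cZ)^*W(cZ)]\big\|\le2\Lambda^{-3} \tag{4.2}$$
*whenever $0\le c\le e^r$ and $W(c)\preceq2I$. Take $p=\lceil6400M^2r\rceil$ independent copies $Z_i$, and let*
$$A=\Big\{u:\ \Big|\frac{2M}p\sum_{i\le p}(Z_i-\mathbb EZ)(u)\Big|>\frac16\Big\}.$$
*Then $\mathbb P(u\in A)\le4e^{-r}$ for each $u$, and $W(1_A)\preceq8e^{-r}I$ with probability $1-o(1)$.*

**Proof.** The set $A$ is covered by the four sets $A_\omega=\{\sum z_i\ge p/(20M)\}$, where $z_i=\operatorname{Re}\omega(Z_i-\mathbb EZ)$. Fix $\omega$ and put $\tau=1/(160M)$. Define a Riesz product, frozen at each point once it reaches $e^r$:
$$\Phi_0=1,\qquad c_i=\Phi_{i-1}1_{\{\Phi_{i-1}<e^r\}},\qquad\Phi_i=\Phi_{i-1}+\tau c_iz_i .$$
This is a positive martingale. On $A_\omega$ we have
$$\sum\log(1+\tau z_i)\ge p\big(\tau/(20M)-4\tau^2\big)\ge r.$$
Hence $1_{A_\omega}\le e^{-r}\Phi_p$, which proves the first claim.

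Stop the martingale $W(\Phi_i)$ when its norm first exceeds $2$. Until then $W(c_i)\preceq2I$, so its increments have norm at most $4\tau$. The square of the Hermitian part of a matrix $S$ is at most $(SS^*+S^*S)/2$. So (4.2) bounds the predictable variation by $p\tau^2\Lambda^{-3}\le6\Lambda^{-2}$. By Freedman's inequality, the stopping occurs with probability at most $N^{14}e^{-c\Lambda^2}$. Otherwise $W(1_{A_\omega})\preceq2e^{-r}I$. ∎

### 4.3. A relative form of Maurey's lemma

A function in $\mathcal F(M,\beta)$ exceeds $1$ on a set of measure at most $\beta$. To make the error set smaller than this, Lemma 4.1 needs order $M^2\Lambda\log(1/\beta)$ bits. The next proposition removes the factor $\log(1/\beta)$.

**Proposition 4.4.** *Let $j\ge\ell$. Suppose either that $M\ge e^{7j}$, or that the atoms are characters and $M\ge\Lambda^5$. Then every $f\in\mathcal F(M,\beta)$ has an approximant $g$, described by $O(M^2j\Lambda)$ bits, with*
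$$\rho\{|f-g|>5\}=O(e^{-2j}\beta).$$

**Proof.** By Lemma 4.1 we may assume $j\le\Lambda$. Let $f=f_x$. We first treat the case $M\ge e^{7j}$.

*Step 1: a dual certificate.* Put $\alpha=e^{-2j}\beta/M$. Among the vectors $y_\xi=\theta_\xi x_\xi$ with $0\le\theta_\xi\le1$, minimize
$$\int(|f-f_y|-1)_+^2\,d\rho+2\alpha\|y\|_1 .$$
Let $h=(|f-f_y|-1)_+\operatorname{sgn}(f-f_y)$. Comparison with $y=x$ gives $\|h\|_2^2\le2\alpha M$, so
$$\rho\{|f-f_y|>2\}\le2e^{-2j}\beta. \tag{4.3}$$
By optimality, $\operatorname{Re}\langle x_\xi\varphi_\xi,h\rangle$ is at least $\alpha|x_\xi|$ when $\theta_\xi>0$, and at most $\alpha|x_\xi|$ when $\theta_\xi<1$. Thus $\|h\|_1\le\operatorname{Re}\langle f-f_y,h\rangle\le\alpha M$. The function $\nu=h/\alpha$ therefore satisfies
$$\|\nu\|_1\le M,\qquad\|\nu\|_2^2\le2e^{2j}M^2/\beta,\qquad|\widehat\nu|\ge1\ \text{ on }\operatorname{supp}y. \tag{4.4}$$

*Step 2: removing large entries.* Write $y=y^0+y^1$ and $\nu=\nu^0+\nu^1$. Here $y^0$ keeps the entries of modulus above $\Lambda\beta/M$, and $\nu^0$ keeps the values of modulus above $2\Lambda e^{2j}M/\beta$. Both $\|y^0\|_1$ and $\|\nu^0\|_1$ are at most $M/\Lambda$. By Lemma 4.1, $O(M^2)$ bits describe $f_{y^0}$ and $\widehat{\nu^0}$ uniformly within $1/6$.

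Let $Z$ and $Z'$ be the Maurey variables of $f_{y^1}$ and $\widehat{\nu^1}$. The first uses the index $\xi$ with probability $q(\xi)\le\Lambda\beta/M^2$. The second is either $0$ or a function $\zeta\mapsto\omega\overline{\varphi_\zeta(t)}$, where $t$ has density at most $|\nu^1|/M\le2\Lambda e^{2j}/\beta$.

*Step 3: the two error sets are almost orthogonal.* Write $u\otimes u$ for the operator $\langle\cdot,u\rangle u$ on $L^2(\rho)$, and put
$$W'_\zeta=\tfrac12\,\mathbb E\big[(Z\varphi_\zeta)\otimes(Z\varphi_\zeta)+(\bar Z\varphi_\zeta)\otimes(\bar Z\varphi_\zeta)\big].$$
Applying (4.1) to the sum over $\zeta$ gives $W'(1)\preceq I$. Applying it, and its complex conjugate, to the sum over the index of $Z$ gives $\|W'_\zeta\|\le\max q$.

Let $0\le c\le e^{6j}$ with $W'(c)\preceq2I$, and put $S_t=\sum_\zeta c(\zeta)\overline{\varphi_\zeta(t)}W'_\zeta$. Inequality (4.1) extends coordinatewise to vector coefficients. Hence both $\int S_t^*S_t\,d\rho$ and $\int S_tS_t^*\,d\rho$ are at most
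$$\sum_\zeta c(\zeta)^2(W'_\zeta)^2\preceq2e^{6j}\Lambda\beta M^{-2}I .$$
By the density bound, the left side of (4.2) for $(W',Z')$ is at most $8\Lambda^2e^{8j}/M^2\le2\Lambda^{-3}$. Lemma 4.3 with $r=6j$ and Markov's inequality give a Maurey approximant of $\widehat{\nu^1}$ whose error set $A'$ satisfies
$$W'(1_{A'})\preceq8e^{-6j}I,\qquad\|y|_{A'}\|_2^2\le40e^{-6j}\beta. \tag{4.5}$$

For an index set $S$, let $U_S:\ell^2(S)\to L^2(\rho)$ be the map $u\mapsto f_u$. For a function $c$ on $X$, acting by multiplication, put $W(c)=U_{A'}^*\,c\,U_{A'}$. If $0\le c\le e^{2j}$ and $W(c)\preceq2I$, then
$$\mathbb E[W(cZ)W(cZ)^*+W(cZ)^*W(cZ)]=2\,U_{A'}^*\,c\,W'(1_{A'})\,c\,U_{A'}\preceq32e^{-4j}I .$$
Since $j\ge\ell$, condition (4.2) holds. Let $E_*=\{|f_y|>1\}$, a set of measure at most $\beta$. Lemma 4.3 with $r=2j$ gives a Maurey approximant of $f_{y^1}$ whose error set $A$ satisfies
$$\|1_AU_{A'}\|^2\le8e^{-2j},\qquad\rho(A\cap E_*)\le40e^{-2j}\beta. \tag{4.6}$$
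We have now described, by $O(M^2j\Lambda)$ bits, functions $w$ and $v$ with $|w-f_y|\le1/3$ off $A$ and $|v-\widehat\nu|\le1/3$ off $A'$.

*Step 4: two small sets that cost no bits.* Put
$$E'=\{|w|>2\},\qquad S'=\{|v|\ge2/3\},\qquad S_*=\{|\widehat\nu|\ge1/3\}.$$
Then $E'\setminus E_*\subset A$, $S'\setminus S_*\subset A'$ and $\operatorname{supp}y\subset S'\cup A'$. By (4.4) and (4.6), the pair $(E'',S'')=(E_*,S_*)$ satisfies
$$\rho(E'')\le\beta,\qquad|S''|\le18e^{2j}M^2/\beta,\qquad\|1_{E'\setminus E''}U_{S'\setminus S''}\|^2\le8e^{-2j}. \tag{4.7}$$
The conditions (4.7) involve $f$ only through $E'$ and $S'$. From now on, let $(E'',S'')$ be the first pair satisfying them in some fixed order. It is determined by $w$ and $v$.

We define $g$ on three regions.

- Off $E'$, put $g=0$. There $|f_y|\le3$, except on $A\cap E_*$.
- On $E'\cap E''$, use the approximant of $f_y$ from Lemma 4.1 with $E=E''$ and $a=2j$.
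- On $E'\setminus E''$, use a uniform $1$-approximant of $f_{y|S''}$. By Lemma 4.2 and (4.7), it takes $O(M^2j\Lambda)$ bits. The rest of $y$ is supported on $(S'\setminus S'')\cup A'$. By (4.7) and (4.5), its contribution has squared $L^2$ norm $O(e^{-2j}\beta)$ on this region.

Thus $\rho\{|f_y-g|>3\}=O(e^{-2j}\beta)$. Together with (4.3), this settles the first case.

*The case of characters.* Only Step 2 and the verification of (4.2) for $(W',Z')$ change. Take $y^0=0$, and let $\bar q(\xi)=(q(\xi)+q(-\xi))/2$. The matrices $W'_\zeta$ are now diagonal in the character basis, with entries $\bar q(\eta-\zeta)$. Each diagonal entry of $S_t$ therefore has modulus $|F(t)|$ for some $F\in\mathcal T:=\mathcal F(2,e^{12j}\beta)$ that does not depend on $t$. So (4.2) holds with $\nu^1=\nu1_{X\setminus E_0}$, provided that
$$\int_{X\setminus E_0}|\nu||F|^2\,d\rho\le M\Lambda^{-4}\qquad\text{for all }F\in\mathcal T. \tag{4.8}$$

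Start with $E_0=\varnothing$. If $F$ violates (4.8), then $\{|F|>\Lambda^{-2}/2\}\setminus E_0$ has $|\nu|$-mass at least $3M\Lambda^{-4}/16$. Describe $\tilde F$ with $\|F-\tilde F\|_\infty\le\Lambda^{-2}/6$ by $O(\Lambda^6)$ bits, and add $\{|\tilde F|>\Lambda^{-2}/3\}$ to $E_0$. The added set contains $\{|F|>\Lambda^{-2}/2\}$ and has measure at most $36\Lambda^4e^{12j}\beta$.

After at most $6\Lambda^4$ steps, (4.8) holds. We have used $O(\Lambda^{10})=O(M^2)$ bits, and $\rho(E_0)\le e^{O(j)}\beta$. Finally, for $\nu^0=\nu1_{E_0}$, Lemma 4.2 describes $\widehat{\nu^0}$ uniformly within $1/6$ by
$$O\big(M^2\Lambda\log(e+\rho(E_0)\|\nu\|_2^2/M^2)\big)=O(M^2j\Lambda)$$
bits. ∎

### 4.4. The highest values of character sums

This subsection is needed only for Theorem 3.5. We use three known results.

- **Balog–Szemerédi–Gowers** [19]. A set $E$ with at least $|E|^3/K$ additive quadruples has a subset of relative size $(2K)^{-O(1)}$ and doubling $(2K)^{O(1)}$.
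- **Raghavan** [16, Theorem 1.4]. A set $E$ of doubling $K$ is covered by $e^u$ translates of a convex coset progression of dimension at most $u$ and size at most $e^u|E|$, where $u=O(\log(3K)\log\log(3K))$.
- [19, Lemma 3.33]. The lattice points of a symmetric convex body in $\mathbb R^d$ contain a proper progression $P$ of rank at most $d$ and relative size $(2d)^{-O(d)}$. By Ruzsa's covering lemma, they are covered by $(2d)^{O(d)}$ translates of $P-P$, which is itself covered by $2^d$ translates of $P$.

The counting of relations below adapts an argument of Bloom [3].

**Lemma 4.5.** *Let the atoms be characters and put $\Theta=\Lambda+\log b_k(G)$. Suppose that $M\le\Lambda^5$, $j\ge\ell$ and $|\log(\beta k)|=O(\ell)$. Then every $f\in\mathcal F(M,\beta)$ has an approximant $g$, described by $\lesssim M^2j\Theta$ bits, with $\rho\{|f-g|>1\}\le e^{-j}\beta$.*

**Proof.** We may assume $M>1$ and $j\le\Lambda$. It suffices to prove the following claim.

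*If $f=f_x\in\mathcal F(M,\beta)$ and $E=\{|f|>1/2\}$ has measure above $e^{-j}\beta$, then there is a set $S$, described by $\lesssim Mj\Theta$ bits, with $\log(\beta|S|)\lesssim j$ and $\|x|_S\|_1\ge1/25$.*

Indeed, we can delete $x|_S$ and repeat, at most $25M$ times. Lemma 4.2 then approximates the deleted part uniformly within $1/2$.

*A progression.* Put $h=1_E\operatorname{sgn}f$. Then $\rho(E)/2\le\|x\|_{4/3}\|\widehat h\|_4$ and $\|x\|_{4/3}^4\le M^2\beta$. Hence $E$ has at least $N^3\|\widehat h\|_4^4\ge e^{-j}|E|^3/(16M^2)$ additive quadruples. The three results above give $1\le d,J\lesssim j$ and a set
$$\Gamma=H+\Big\{\sum_{i\le d}n_i\gamma_i:|n_i|\le N_i\Big\},\qquad1\le N_i\le N,$$
where $H$ is a subgroup, $|\Gamma|\le e^J|E|$, and $|E\cap(t_0+\Gamma)|\ge e^{-J}|E|$ for some $t_0$.

Write $\chi_\xi(\gamma_i)=e^{2\pi i\theta_i(\xi)}$ with $\theta_i\in[-\frac12,\frac12)$, and put
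$$Q=\{\xi\in H^\perp:|\theta_i(\xi)|\le1/(10dN_i)\text{ for all }i\}.$$
Characters in $Q$ have real part at least $1/2$ on $\Gamma$. Parseval's identity gives $|Q|\le4N/|\Gamma|$.

Let $\mu$ be the law of $t_0+t+\sum n_i\gamma_i$, with $t\in H$ and $|n_i|\le2N_i$ uniform and independent. The map from $H\times\prod[0,N_i]$ to $\Gamma$ has a fibre of size at least $|H|\prod(N_i+1)/|\Gamma|$. Translating this fibre shows that $\mu$ gives mass at least $4^{-d}/|\Gamma|$ to each point of $t_0+\Gamma$. So $\mu(E)\ge4^{-d}e^{-2J}$.

Also, $|\int\chi_\xi\,d\mu|\le1_{H^\perp}(\xi)\prod_i\min(1,1/(N_i|\theta_i(\xi)|))$. Partition $H^\perp$ into cells according to the integers $\lfloor10dN_i\theta_i\rfloor$. Differences within a cell lie in $Q$. The maxima of $|\int\chi_\xi\,d\mu|$ over the cells sum to at most $(Cd\Lambda)^d$.

*Many relations.* Let $M'=\|x\|_1>1/2$, and let $\xi_1,\xi_2,\dots$ be independent with law $q(\xi)=(|x_\xi|+|x_{-\xi}|)/(2M')$. Choose an integer $p\lesssim j$ with $4^p\ge4^de^{2J}(Cd\Lambda)^d$. We have
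$$4^{-p}\mu(E)\le\int|f|^{2p}d\mu\le(2M')^{2p}\,\mathbb E\Big|\int\chi_{\xi_1+\dots+\xi_{2p}}\,d\mu\Big|.$$
So some cell contains $\xi_1+\dots+\xi_{2p}$ with probability at least $(8M')^{-2p}$. Let $u=\lceil32pM'\rceil$. Let $R$ count the $2p$-element subsets of $\{1,\dots,u\}$ for which the sum of the $\xi_i$ lies in this cell. Then $\mathbb ER\ge4^p$.

For $Y\subset G$, let $S(Y)$ be $Q$ plus all signed sums of at most $4p$ elements of $Y$, with repetition allowed. Put $\theta=\max_{|Y|\le u}q(S(Y))$. Call $i$ *dependent* if $\xi_i\in S(\{\xi_1,\dots,\xi_{i-1}\})$. The largest index at which two counted subsets differ is dependent. So $R\le2^D$, where $D$ is the number of dependent indices. It follows that $4^p\le(1+\theta)^u$, and hence $\theta\ge1/(25M')$.

The maximizing set $S=S(Y)$ is symmetric, so $\|x|_S\|_1\ge1/25$. Its size is at most $|Q|(2u+1)^{4p}$, as required.

*The description.* The data $Y$, $\gamma_i$ and $N_i$ take $\lesssim Mj\Lambda$ bits. To describe $H$, call two subgroups *adjacent* if one contains the other with cyclic quotient. A subgroup has at most $2N$ neighbours.

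The groups $(H+\langle\gamma_1,\dots,\gamma_i\rangle)^\perp$, $0\le i\le d$, form a chain of adjacent groups. The number $N/|\Gamma|$ lies between the orders of its ends, and $|\log(N/(k|\Gamma|))|\lesssim j$. Extend the chain by $\lesssim j$ steps of prime index until $k$ lies between the orders of its ends. It then contains a $k$-critical group. So $H^\perp$ takes $\lesssim\log b_k(G)+j\Lambda$ bits. ∎

### 4.5. All scales at once

Fix $T\le\sqrt k$ and $\Theta\ge\Lambda$, and put $\mathcal U(\lambda,j)=\lambda\mathbb B_\infty+e^{-j}\mathbb B_2$. Call $j\ge\ell$ **admissible** if, for all
$$\sqrt k/(2\Lambda^2)\le\psi\le\sqrt k\qquad\text{and}\qquad1/\Lambda\le\lambda\le T,$$
every $f\in\mathcal F(\psi,1)$ has an approximant in $f+\mathcal U(\lambda,j)$ described by $\lesssim(\psi/\lambda)^2j\Theta$ bits.

**Lemma 4.6.** *A number $j\ge\ell$ is admissible in each of the following cases.*

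*(a) $j\ge\log k$ and $\Theta=\Lambda$.*

*(b) $T\le\sqrt{k/\kappa}$, $j\le\frac1{48}\log\kappa$ and $\Theta=\Lambda$.*

*(c) $\mathcal F_k\subset\sqrt{k/\kappa}\,\mathbb B_\infty+3\kappa^{-1/2}\mathbb B_2$, $j\le\frac1{48}\log\kappa$ and $\Theta=\Lambda$.*

*(d) The atoms are characters and $\Theta=\Lambda+\log b_k(G)$.*

**Proof.** Put $\lambda_i=2^i\lambda/10$. For each $i\ge0$ with $\lambda_i<\psi$, we shall describe $g_i$ with
$$\rho\{|f-g_i|>5\lambda_i\}\le e^{-4j}\lambda_i^{-2}.$$
If $f$ and $f'$ have the same descriptions, summing over the $O(\Lambda)$ dyadic ranges of $|f-f'|$ gives
$$\int_{|f-f'|>\lambda}|f-f'|^2\,d\rho=O(\Lambda e^{-4j})\le e^{-2j}.$$
So a fixed representative of each description is a valid approximant. It remains to describe the $g_i$, using $f/\lambda_i\in\mathcal F(\psi/\lambda_i,\lambda_i^{-2})$.

For (a), use Lemma 4.1 with $a=5j$.

For (b), when $2^i\le\Lambda$ we have $\psi/\lambda_i\ge\sqrt\kappa/\Lambda^3\ge e^{21j}$, so Proposition 4.4 applies with $3j$. When $2^i>\Lambda$, use the uniform version of Lemma 4.1. These scales cost $O(\psi^2/\lambda^2)$ bits in total.

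For (c), use (b) when $\lambda\le\sqrt{k/\kappa}$. Otherwise $0\in f+\mathcal U(\lambda,j)$.

For (d), use Proposition 4.4 with $3j$ when $\psi/\lambda_i\ge\Lambda^5$. Otherwise $1\le k/\lambda_i^2\le4\Lambda^{14}$, and Lemma 4.5 applies with $4j$.

In every case the bit counts are bounded by a geometric series. ∎

Using admissibility separately at each scale would lose a logarithm. The next proposition avoids this loss. Let $\mathcal L$ be the set of numbers $2^{-i}T\ge1/\Lambda$ with $i\ge0$.

**Proposition 4.7.** *There is $D\lesssim1$ such that, for admissible $j$, every $f\in\mathcal F_k$ has approximants $g_\lambda\in f+D\,\mathcal U(\lambda,j)$, $\lambda\in\mathcal L$, described by $L_\lambda$ bits, with*
$$\sum_{\lambda\in\mathcal L}\lambda^2L_\lambda\lesssim kj\Theta .$$

**Proof.** Let $\psi_i=2^{1-2^i}\sqrt k$, so that $\psi_i^2=2\sqrt k\,\psi_{i+1}$. Let $I$ be the first index with $\psi_I\le\sqrt k/\Lambda$. Then $\psi_I\ge\sqrt k/(2\Lambda^2)$ and $6^I\lesssim1$.

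Write $f=f_x$. We process the scales in decreasing order and maintain a described index set $S$, initially empty. At scale $\lambda$, put $\mathcal U=\mathcal U(\lambda,j)$ and $r=f_{x|S^c}$. Let $i\le I$ be the largest index with
$$r\in\mathcal F(\psi_i,1)+6^i\mathcal U;$$
the index $0$ always qualifies. Put $\mathcal U'=2\cdot6^i\mathcal U$. By admissibility, $\lesssim1+(\psi_i/\lambda)^2j\Theta$ bits describe $i$ and some $g\in r+\mathcal U'$. If $i=I$, this scale is finished.

Suppose $i<I$. Then $\psi_i>\lambda$, since otherwise $\mathcal F(\psi_i,1)\subset\mathcal U$ and $i+1$ would qualify. Moreover $g\notin\mathcal F(\psi_{i+1},1)+2\mathcal U'$. Choose a functional $h$ with $\|h\|_2=1$ that strictly separates $g$ from this compact convex set, by a rule depending only on $g,i,\lambda$. Since $r-g\in\mathcal U'$ and $\mathcal U'\supset e^{-j}\mathbb B_2$,
$$\operatorname{Re}\langle r,h\rangle>e^{-j}+\sup_{F\in\mathcal F(\psi_{i+1},1)}\operatorname{Re}\langle F,h\rangle .$$
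The set $S_h=\{|\widehat h|>e^{-j}/\sqrt k\}$ has at most $ke^{2j}$ elements. Indices outside it contribute at most $e^{-j}$ to the left side. Hence $\|x|_{S_h\setminus S}\|_1>\psi_{i+1}$. Add $S_h$ to $S$, and repeat at the same scale.

Over all scales, the numbers $\psi_{i+1}$ belonging to these enlargements sum to at most $\sqrt k$. So there are at most $2\Lambda^2$ enlargements. Their bit counts, weighted by $\lambda^2$, sum to $\lesssim j\Theta\sum\psi_i^2\le2kj\Theta$. The finishing steps contribute $\lesssim\sum_\lambda(\lambda^2+kj\Theta/\Lambda^2)\lesssim kj\Theta$.

At the end of each scale, add to $g$ a uniform $\lambda$-approximant of $f_{x|S}$, and call the result $g_\lambda$. Since $|S|\le2\Lambda^2ke^{2j}$ throughout, Lemma 4.2 gives these approximants a total weighted cost of $O(kj\Lambda)$. Take $D=2\cdot6^I+1$. The description of $g_\lambda$ includes those of the earlier scales, which multiplies the weighted sum by at most $4/3$. ∎

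### 4.6. Passing to the sample

As in [4, 13], we decompose a function according to its level sets.

**Proposition 4.8.** *There is an absolute constant $C_1$ such that each of the following holds with probability at least $1-N^{-2}$.*

*(i) If $j_0\ge2\ell$ is admissible and $n\ge\ell^{C_1}k\Theta j_0$, then $\Delta_T\ge-\delta$ on $\mathcal F_k$.*

*(ii) Suppose in addition that $j_0<\dots<j_P=8\Lambda$ are admissible, $P=O(\ell)$, and $n\ge\ell^{C_1}k\Theta\max_i(j_{i+1}/j_i)$. Then $|\Delta_T|\le\delta$ on $\mathcal F_k$.*

**Proof.** Let $\eta$ be a small absolute multiple of $\delta$. The letter $a$ runs over the numbers $2^{-i}T\ge\eta$ with $i\ge1$. Put
$$\pi_a(u)=\min(u,2a)^2-\min(u,a)^2 .$$
This function vanishes on $[0,a]$, is at most $3a^2$, and is $4a$-Lipschitz. Moreover $0\le\min(u,T)^2-\sum_a\pi_a(u)\le4\eta^2$.

Let $g^i_\lambda$ be the approximants of Proposition 4.7 for $j_i$. Choose a power of two $D'\in[\ell^2D,2\ell^2D]$, and define
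$$F_a=\{|g^0_{a/D'}|>a/2\},\qquad Q_f=\sum_a1_{F_a}\pi_a(|f|)\le\min(|f|,T)^2 .$$
We have $\rho\{|f-g^0_\lambda|>2D\lambda\}\le\Lambda^{-4}\lambda^{-2}$. Off this set, with $\lambda=a/D'$, the set $F_a$ lies between $\{|f|>a\}$ and $\{|f|>a/4\}$. Hence
$$\sum_aa^2\rho(F_a)=O(1),\qquad\int\big(\min(|f|,T)^2-Q_f\big)\,d\rho\le4\eta^2+o(1). \tag{4.9}$$

The exponential Markov inequality shows that, for fixed $\theta>0$ and a set $E$ described by $L$ bits,
$$\theta n\rho_n(E)\le e^\theta n\rho(E)+L+4\Lambda \tag{4.10}$$
fails with probability at most $e^{-L}N^{-4}$. Since $\sum_L2^Le^{-L}<4$, we may assume (4.10) for all descriptions under the $O(\Lambda\ell)$ rules used below, outside an event of probability $N^{-3}$. Taking $\theta=1$ and $n_a=n\rho_n(F_a)$ gives
$$\sum_aa^2n_a=O(n)\qquad\text{for all }f\in\mathcal F_k. \tag{4.11}$$

*Points inside the sets $F_a$.* Fix a sample satisfying (4.11). By adding pairs of opposite atoms, write $f=2\sqrt k\sum z_\alpha\alpha$ with $z$ a probability vector on the signed atoms. Start from the uniform probability vector $y$, put $\tilde f=2\sqrt k\sum y_\alpha\alpha$, and process the heights $a$ in decreasing order.

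While $|f-\tilde f|(t_i)>\eta a$ at some $t_i\in F_a$, update $y$ as in Lemma 4.2 with $\tau=\eta a/(8\sqrt k)$, and normalize. Each update lowers the relative entropy of $z$ with respect to $y$ by at least $c\eta^2a^2/k$. That entropy starts at no more than $\log(4N)$. So the numbers $m_a$ of updates satisfy $\sum a^2m_a=O(k\Lambda/\eta^2)$.

Let $\tilde f_a$ be the function at the end of height $a$. It depends only on the multisets of pairs $(i,\omega)$ used so far, and not on their order. Given $F_a$, the multiset at height $a$ takes
$$O\Big(1+m_a+\log\binom{4n_a+m_a}{m_a}\Big)=O(1+m_a\ell+n_a/\Lambda)$$
bits. The vector $v_a=\big(1_{F_a}\pi_a(|\tilde f_a|)(t_i)\big)_{i\le n}$ is therefore described by $L'_a$ bits, where $\sum a^2(L'_a+4\Lambda)=o(n)$ if $C_1$ is large.

Let $\varepsilon_i$ be independent signs. By Hoeffding's inequality, a union bound and Cauchy–Schwarz, with probability at least $1-N^{-3}$ we have, for all $f$,
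$$\sum_a\Big|\sum_i\varepsilon_iv_{a,i}\Big|\le\sum_a3a^2\sqrt{2n_a(L'_a+4\Lambda)}=o(n).$$
Replacing $\tilde f_a$ by $f$ changes this sum by at most $\sum4\eta a^2n_a=O(\eta n)$. Since $0\le Q_f\le k\le N$, the exceptional events are negligible in expectation. Symmetrization gives
$$\mathbb E\sup_f\Big|\int Q_f\,d(\rho_n-\rho)\Big|=O(\eta)+o(1).$$
We also have $\int Q_f^2\,d\rho\le k$. By Bousquet's inequality [6], with probability at least $1-N^{-3}$ the supremum is at most twice its mean plus $O(\sqrt{k\Lambda/n}+k\Lambda/n)$. With (4.9), this proves (i).

*Points outside the sets $F_a$.* For (ii), it remains to show that $\sum_aa^2\rho_n(\{|f|>a\}\setminus F_a)=o(1)$. Let $\lambda=a/D'$ and
$$E_{i,a}=\{|g^i_\lambda-g^{i+1}_\lambda|>4D\lambda\},\qquad\text{so that}\quad\rho(E_{i,a})\le e^{-2j_i}\lambda^{-2}.$$
Since $e^{-8\Lambda}\mathbb B_2\subset N^{-1}\mathbb B_\infty$, we have $\|f-g^P_\lambda\|_\infty\le2D\lambda$. Off $\bigcup_iE_{i,a}$, therefore, $|f-g_\lambda^0|\le(4P+2)D\lambda<a/2$. So this union contains $\{|f|>a\}\setminus F_a$.

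Apply (4.10) with $\theta=j_i$, and use Proposition 4.7:
$$\sum_aa^2\rho_n(E_{i,a})\lesssim\Lambda e^{-j_i}+\frac{k\Theta j_{i+1}}{nj_i}.$$
The sum over $i$ is $o(1)$ when $C_1$ is large. ∎

**Proof of Theorem 3.1.** Take $\Theta=\Lambda$ and $j_0=2\ell$, which is admissible by Lemma 4.6(b). Proposition 4.8(i) gives (i). For (ii), increase $j$ by factors of at most two up to $8\Lambda$, but jump over the interval $(\frac1{48}\log\kappa,\log k)$ if it is nonempty. All these values are admissible by Lemma 4.6(a) and (b). The largest ratio is $O(1+\log k/\log\kappa)$. ∎

**Proof of Theorem 3.2.** For $f\in\mathcal F_k$, the set $\{|f|>\sqrt{k/\kappa}\}$ has measure at most $\kappa/k$. By (2.1) and convexity, it carries energy at most $4/\kappa$. Since $\kappa\le N$, the inclusion in Lemma 4.6(c) holds after the reduction of Section 4.1.

Take $T=\sqrt k$, so that there is no truncation. If $\kappa\ge\Lambda^{100}$, use the sequence from the previous proof. Otherwise start from $j_0=\max(2\ell,\log k)\lesssim\log k/\log\kappa$, and use only Lemma 4.6(a). ∎

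**Proof of the upper bound in Theorem 3.5.** Take $T=\sqrt k$ and $\Theta=\Lambda+\log b_k(G)$. Use Lemma 4.6(d), with $j$ increasing from $2\ell$ to $8\Lambda$ by factors of at most two. ∎

### 4.7. Lower bounds

We use a second moment argument, as in [2], but look for sets with too many sample points. If $n<k$, the RIP fails by rank, so assume $n\ge k$.

**Lemma 4.9.** *Let $E,E'$ be independent random members of a finite family of sets, each of measure $p$. Let $R=h/(np)\ge1$ and $\gamma>0$. Suppose that*
$$h\to\infty,\qquad h/n\to0,\qquad hR\gamma\to0,\qquad R^{2h}\,\mathbb P\big(\rho(E\cap E')>\gamma p\big)\to0 .$$
*Then, with probability $1-o(1)$, some member contains at least $h/2$ sample points.*

**Proof.** Let $d_E=(1+(R-1)1_E)/(1+(R-1)p)$, and put
$$Y_E=1_{\{h/2\le n\rho_n(E)\le2h\}}\prod_id_E(t_i).$$
Under the density $d_E$, the count is binomial with mean $(1+o(1))h$. So $\mathbb EY_E=1-o(1)$. Always $\mathbb EY_EY_{E'}\le R^{2h}$. If $\rho(E\cap E')\le\gamma p$, then
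$$\mathbb EY_EY_{E'}\le(1+R^2\gamma p)^n\le e^{hR\gamma}.$$
The average of $Y_E$ over the family thus has first and second moments $1+o(1)$. It is therefore positive with probability $1-o(1)$. ∎

**Proof of Theorem 3.3.** Write $N=2^d$ and $k=2^a$, and put $w=1/(4\kappa^3)$. With probability $w$, let $(g_\xi(t))_\xi$ be a uniform row of the Walsh matrix. Otherwise let it consist of independent signs. This dictionary is orthonormal. A $k$-sparse $f$ of norm one has $\|f\|_4^4\le3+wk\le k/\kappa^3$, which implies (2.1).

For a subspace $V\subset\mathbb F_2^d$ of size $k$, the function $k^{-1/2}\sum_{\xi\in V}g_\xi$ equals $\sqrt k$ on the set $E_V$ of Walsh rows indexed by $V^\perp$. This set has measure $p=w/k$.

For independent uniform $V,V'$, counting independent $i$-tuples gives
$$\mathbb P(\dim(V\cap V')\ge i)\le(k^2/N)^i.$$
So $\rho(E_V\cap E_{V'})\le k^{-3/4}p$, except with probability $N^{-a/8}$.

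Take $\gamma=k^{-3/4}$ and $h=4c\Lambda\log k/\log\kappa$. For $k\le n\le kh/4$ we have $1\le R\le4\kappa^3h\le\kappa^6$. Lemma 4.9 applies if $c$ is small. It gives a $k$-sparse function of norm one with $\|f\|_n^2\ge kh/(2n)\ge2$. ∎

**Proof of the lower bound in Theorem 3.5.** Put $b=b_k(G)$ and $\Theta=\Lambda+\log b$. Any matrix with $\mathrm{RIP}(k,1/2)$ and $k\ge2$ has at least $ck\log(N/k)$ rows [12, Chapter 10]. This suffices when $k\le\sqrt N$ and $\log b\le\Lambda\ell^2$. Since $b\le N^{\log_2k}$, in the remaining cases we have $k\ge\Lambda^{20}$, and always $\Theta=O(\Lambda^2)$.

For a $k$-critical $V$ with witness $a$, put $l=\lfloor k/|V|\rfloor$ and $S=V+\{0,a,\dots,(l-1)a\}$. Then $k/2\le|S|\le k$. The function $f=|S|^{-1/2}\sum_{\xi\in S}\chi_\xi$ satisfies $|f|^2\ge k/8$ on
$$K_V=\{t\in V^\perp:|\arg\chi_a(t)|\le\pi/(3l)\},$$
and $1/(6k)\le\rho(K_V)\le8/k$. Choose a subset of $K_V$ of measure $p=\lceil N/(6k)\rceil/N$. Let $E$ be a uniform translate of this subset, with $V$ also uniform. Put $\gamma=\Lambda^{-5}$.

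By Markov's inequality over the translates, $\rho(E\cap E')>\gamma p$ has probability at most $p/\gamma$.

For a second bound, note that $K_V$ is a union of cosets of $(V+\langle a\rangle)^\perp$, while $E'$ lies in a coset of $V'^\perp$. Hence
$$\rho(E\cap E')\le\frac{48p}{[V':V'\cap(V+\langle a\rangle)]}.$$
If the left side exceeds $\gamma p$, then $V'$ is within $O(\ell)$ adjacency steps of $V'\cap(V+\langle a\rangle)$, which is adjacent to $V\cap V'$. By symmetry, $V$ is also within $O(\ell)$ steps of $V\cap V'$. This event has probability at most $N^{O(\ell)}/b$.

In the cases under consideration, one of the two bounds is at most $e^{-\Theta/\ell^3}$. Take $h=\Theta/\ell^5$. For $k\le n\le kh/32$ we have $1\le R\le6h$, and Lemma 4.9 applies. A translate of some $f$ then has empirical energy at least $kh/(16n)\ge2$. ∎

### 4.8. The corollaries

**Proof of Corollary 3.4.** It suffices to consider $\|x\|_2=1$ and $\|x\|_1\le\sqrt k/10$. The part of $x$ outside its $k$ largest entries has $\ell^2$ norm at most $1/10$. Let $T^2=k/\Lambda^{100}$ and $E=\{|f_x|>T\}$. Since $\rho(E)\le\Lambda^{100}/k$, the hypothesis gives
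$$\|f_x1_{X\setminus E}\|_\rho\ge0.9/\sqrt2-0.1>0.53 .$$
Theorem 3.1(i) with $\delta=0.03$ yields $\|f_x\|_n\ge1/2$, which proves (3.1).

For $|S|\le k_0\le k/1600$, inequality (3.1) gives
$$\|x|_S\|_2\le\tfrac83\|f_x\|_n+\tfrac13k_0^{-1/2}\|x|_{S^c}\|_1.$$
This is the robust null space property, which implies stable and robust $\ell^1$ recovery [12, Theorem 4.22]. ∎

**Proof of Corollary 3.6.** Assume $\mathrm{RIP}(k,1/2)$. We use the standard decrement argument; compare [18]. For $i<m$, let $r=y-f_i^s$ and $e_i=\|r\|_n^2-\|y-h\|_n^2$. Let $G_u$ be the $\ell^2$ norm of the $u$ largest correlations of $r$ with the atoms. Since $r$ is orthogonal to the selected atoms,
$$e_i=2\operatorname{Re}\langle r,h-f_i^s\rangle_n-\|h-f_i^s\|_n^2\le2G_{k_0}\|h-f_i^s\|_\rho-\tfrac12\|h-f_i^s\|_\rho^2\le2G_{k_0}^2.$$
The next step lowers $\|r\|_n^2$ by at least $\frac23G_s^2\ge\frac{2s}{3k_0}G_{k_0}^2\ge\frac{s}{3k_0}e_i$. Hence $e_m\le e^{-ms/(3k_0)}\|y\|_n^2$. The triangle inequality and $\|f_m^s-h\|_\rho\le\sqrt2\|f_m^s-h\|_n$ finish the proof. ∎

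## 5. Concluding remarks

We have shown that near-extremals of the uncertainty principle are the only possible source of a second logarithm in the sample size of a bounded orthonormal dictionary. When they are absent, the uncertainty gap gives a bound with the optimal dependence on that gap. For character dictionaries they are present, and their cost is given by a count of subgroups. In both situations OSGA may use a step-size as large as the sparsity of the target.

**Remark 5.1.** We have not optimized the exponent $C_0$ or the dependence on $\delta$. One factor $\log\log N$ comes from the condition $j\ge\ell$, which offsets the dimensional factor in Freedman's inequality. We do not know whether Theorem 3.2 holds with $C_0=0$.

**Remark 5.2.** The dictionaries of Theorem 3.3 with $\kappa=\Lambda^{100}$ satisfy the hypothesis of Corollary 3.4. When $k$ is a small power of $N$, they allow uniform $\ell^1$ recovery at sparsity proportional to $k$ from $k(\log N)^{1+o(1)}$ samples, although the RIP needs $k(\log N)^{2-o(1)}$.

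**Remark 5.3.** The factor $\log k/\log\kappa$ is necessary in Theorem 3.2. Whether it is necessary for the truncated energy in Theorem 3.1(ii) remains open.
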